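\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}\begin{center}
\fbox{\parbox{0.95\textwidth}{\textbf{Algorithm \thealgo: #2}#3}}\end{center}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\Nv}{N_{\rm val}}
\newcommand{\No}{N_{\rm offo}}

\title{The Quasi-Polynomial Complexity of Deterministic\\
Objective-Function-Free Optimization\\ under Averaged Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of dispensing with objective-function values is determined for
unconstrained nonconvex problems which are bounded below and smooth on average.
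For such problems, the local Lipschitz constant of the gradient, maximized on
each level surface, is bounded in the $L\log L$ mean over the levels below the
starting one. A standard trust-region method is shown to reach gradient norm
$\epsilon$ in $\calO(\epsilon^{-2})$ evaluations, the optimal dimension-free
order. For deterministic algorithms using derivatives of any order but no
function values, the worst-case complexity is instead
$\epsilon^{-(1+o(1))\log_2(1/\epsilon)}$. The lower bound holds in every
dimension, even when all problem constants are known, and is attained by a
gradient method with a predetermined schedule. If the local constant is also at
most $R$ times the bound on its mean, this complexity is polynomial in
$1/\epsilon$ if and only if $\log R=\calO(\log^2(1/\epsilon))$. A randomized
gradient-only method is also presented. Its complexity is always polynomial, and
is of order $\epsilon^{-2}$ up to logarithmic factors when $\log R$ is
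polylogarithmic in $1/\epsilon$.
\end{abstract}

\section{Introduction}

An algorithm is said to be of the objective-function-free optimization (OFFO)
type if it evaluates derivatives of the objective but never its value. Adagrad
\cite{DHS} is a well-known example. Extending the analysis of Adagrad-Norm in
\cite{WWB}, Gratton, Jerad and Toint \cite{GJT} showed that a whole class of
deterministic OFFO trust-region methods, called {\sf ASTR1}, contains variants
which find a point with gradient norm at most $\epsilon$ in
$\calO(\epsilon^{-2})$ iterations when the gradient is globally Lipschitz
continuous. Algorithms which do see function values cannot achieve a better
dimension-free order \cite{CDHS}. The conclusion drawn in \cite{GJT} is that
function values are superfluous as far as the order of convergence is concerned.

A main practical role of function values, however, is to let the steplength
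follow the \emph{local} smoothness of the problem, and an analysis based on a
single global Lipschitz constant cannot measure this. Several finer assumptions
have been proposed. Some bound the local constant by a function of the gradient
norm \cite{ZHSJ,LQTRJ}, which an OFFO method observes. Others bound it by a
nondecreasing function of the objective value \cite{CCST,FMVS}, so that the
problem only becomes smoother as it is solved. We consider here problems whose
smoothness may improve and deteriorate many times during the descent, but is
moderate on average.

Some limitations of OFFO methods are already known. Varner and Patel \cite{VP}
show that a list of specific methods, including {\sf ASTR1}, may diverge when the
gradient is only locally Lipschitz. For nonsmooth functions, no deterministic
gradient-only algorithm can guarantee a Goldstein stationary point in finite time
\cite{JKLSZ}, although deterministic algorithms then have no dimension-free bound
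even with function values. For smooth problems in very small dimension, function
values allow rates faster than the dimension-free ones, which deterministic OFFO
methods cannot match \cite{CBS,ZSS,ZS}. We know of no earlier class of smooth
problems on which losing function values worsens the dimension-free complexity
of finding a small gradient by a power of $1/\epsilon$.

We show that a small enlargement of the standard class produces a loss which is
larger than every such power, and we compute it. Let $L$ bound the mean
smoothness, $RL$ the worst smoothness ($R=\infty$ is allowed) and $\Gamma$ the
initial optimality gap, as made precise in Section~\ref{class-s}, and let
$K=L\Gamma/\epsilon^2$. Our results are as follows.
\begin{enumerate}
\item With function values, the dimension-free complexity is $\Theta(K)$ for every
  $R$. It is attained by an elementary trust-region method (Section~\ref{val-s}).
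\item Without function values, the deterministic complexity for $R=\infty$ is
  \[
  K^{(\frac14+o(1))\log_2K},
  \quad\mbox{that is}\quad
  \epsilon^{-(1+o(1))\log_2(1/\epsilon)}
  \quad\mbox{for fixed $L$ and $\Gamma$.}
  \]
  The upper bound is attained by a new member of the {\sf ASTR1} class
  (Section~\ref{upper-s}). The lower bound applies to all deterministic OFFO
  algorithms (Section~\ref{lower-s}).
\item This complexity is polynomial in $K$ exactly when $\log R=\calO(\log^2K)$.
  For $R=K^a$ with fixed $a>0$, it equals
  $K\exp(\Theta(\sqrt{\log K\log\log K}))$, whereas the classical bound is $K^{1+a}$
  (Theorem~\ref{main}).
\item A randomized OFFO method succeeds with constant probability after
  $\calO(K\min[K,\log(2KR)]\log(2K))$ gradient evaluations
  (Section~\ref{random-s}). The superpolynomial cost therefore requires the absence
  of both function values and randomness.
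\end{enumerate}

The quasi-polynomial growth comes from universal ordered trees, which were
developed for solving parity games. We borrow the recursive structure of the
trees of Jurdzi\'nski and Lazi\'c \cite{JL}, and the counting argument by which
Czerwi\'nski et al.\ \cite{CDFJLP} proved these trees nearly optimal. Most of our
work consists in showing that OFFO complexity obeys the same combinatorics. All
proofs are self-contained, except for the $\Omega(K)$ bound quoted from \cite{CDHS}.

\medskip\noindent
\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural
logarithm and $|E|$ is the Lebesgue measure of $E\subset\R$. Intervals are
\emph{non-overlapping} if their interiors are disjoint.

\section{A class of problems which are smooth on average}\label{class-s}

We wish to minimize $f:\R^n\to\R$ starting from $x_0$. We write $g=\nabla f$ and call
\[
z(x)\eqdef f(x_0)-f(x)
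\]
the \emph{depth} of $x$. Given $L,\Gamma>0$ and $R\in[1,\infty]$, our assumptions are that
\begin{description}
\item[AS.1:] $f$ is differentiable and $g$ is locally Lipschitz continuous;
\item[AS.2:] $z(x)\le\Gamma$ for all $x$;
\item[AS.3:] there is a Borel function $\ell:[0,\Gamma]\to[0,RL]$ such that
\[
\limsup_{y\to x}\frac{\|g(y)-g(x)\|}{\|y-x\|}\le\ell(z(x))\ \mbox{ whenever } z(x)\ge0,
\qquad
\frac1\Gamma\int_0^\Gamma\frac{\ell(z)}{L}\log\Big(1+\frac{\ell(z)}{L}\Big)dz\le1.
\]
\end{description}
An $L$-Lipschitz gradient satisfies AS.3 with $\ell\equiv L$. For $R=\infty$, AS.3
replaces the uniform bound on the \emph{profile} $\ell$ by a bound in Zygmund's
space $L\log L$. Up to a constant factor, this is weaker than a bound on the $p$-th
power mean of $\ell$ for any $p>1$.

An algorithm evaluates an oracle at successive points, the first being $x_0$, and
succeeds when $\|g\|\le\epsilon$ at one of them. It may know $L$, $\Gamma$, $R$ and
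$\epsilon$, but not $\ell$. The OFFO oracle returns all existing derivatives of $f$
of order at least one. We assume throughout that
\[
K\eqdef L\Gamma/\epsilon^2\ge1.
\]
Replacing $f$ by $x\mapsto L\epsilon^{-2}f(x_0+\epsilon x/L)$ shows that we may suppose that
\begin{equation}\label{scaled}
L=\epsilon=1,\qquad x_0=0,\qquad\Gamma=K,
\end{equation}
and we do so in all proofs. We denote by $\No(K,R)$ the smallest $N$ such that, in
every dimension, some deterministic OFFO algorithm succeeds within $N$ evaluations
on all functions satisfying AS.1--AS.3. The number $\Nv(K,R)$ is defined in the
same way for an oracle which also returns $f$.

Extend $\ell$ by zero beyond $K$ and define, for intervals $I\subset[0,\infty)$ and $m>0$,
\[
\mu(I)\eqdef\int_I\ell,\qquad
\nu(I)\eqdef\int_I\ell\log(1+\ell),\qquad
r_m(z)\eqdef\inf\{r\ge0\mid\mu[z,z+r]\ge m\}\in(0,\infty].
\]
AS.3, the inequality $u\le1+u\log(1+u)$ and Jensen's inequality give that
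\begin{equation}\label{mass}
\nu[0,\infty)\le K,\qquad\mu[0,\infty)\le2K,\qquad
\nu(I)\ge\mu(I)\log\Big(1+\frac{\mu(I)}{|I|}\Big).
\end{equation}
Together with $\ell\le R$, this implies that
\begin{equation}\label{rmin}
r_{3/8}(z)\ge\tfrac38\max\big[R^{-1},e^{-3K}\big]\qquad(z\ge0).
\end{equation}

Our first lemma replaces the usual descent lemma. It is close in spirit to the
self-bounding inequalities of \cite{LQTRJ,CCST}.

\begin{lemma}\label{energy}
Suppose that AS.1--AS.3 and \eqref{scaled} hold, that $z(x)\ge0$ and that
$\|g(x)\|>1$. Let $T>0$ and
\begin{equation}\label{ray}
\zeta(t)\eqdef z\Big(x-t\,\frac{g(x)}{\|g(x)\|^2}\Big).
\end{equation}
\begin{itemize}
\item[(i)] If $\mu[\zeta(0),\max_{[0,T]}\zeta]\le\frac38$, then
  $\frac12\le\zeta'\le\frac32$ on $[0,T]$.
\item[(ii)] If $\zeta([0,T])\subset I\subset[0,\infty)$, then
  $\zeta'\ge-\sqrt{2\mu(I)}$ on $[0,T]$.
\end{itemize}
\end{lemma}

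\begin{proof}
The function $\zeta'$ is locally Lipschitz, $\zeta'(0)=1$, and $|\zeta''|\le\ell(\zeta)$
at almost every time at which $\zeta\ge0$. If $\zeta\ge0$ on $[s,t]$ and $\zeta'$ has
no zero in $(s,t)$, a change of variables therefore yields that
\[
|\zeta'(t)^2-\zeta'(s)^2|\le2\int_s^t\ell(\zeta)|\zeta'|=2\mu\big(\zeta([s,t])\big).
\]
For (i), take $s=0$. Up to the first zero of $\zeta'$ in $[0,T]$ we obtain that
$\frac14\le(\zeta')^2\le\frac74$, so there is no such zero and (i) follows. For (ii),
consider $t$ with $\zeta'(t)<0$ and let $s$ be the last zero of $\zeta'$ before $t$.
\end{proof}

The second lemma limits the number of moves which are long compared with the room
left below them. It is a relative of the classical fact that functions in $L\log L$
have a locally integrable maximal function \cite{Stein}.

\begin{lemma}\label{packing}
Suppose that AS.3 and \eqref{scaled} hold, and let $m>0$. For any non-overlapping
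intervals $[y_i,z_i]\subset[0,K]$,
\[
\sum_i\log\Big(1+\frac{z_i-y_i}{r_m(z_i)}\Big)\le\frac{4K}{m}.
\]
\end{lemma}

\begin{proof}
We may suppose that $y_i<z_i$ and $r_m(z_i)<\infty$ for all $i$. Let $u_q$ be the
smallest nonnegative depth with $\mu[0,u_q]=qm/2$, when it exists. For each $i$ there is a
$q\ge1$ such that $u_{q-1}<z_i\le u_q$. Then $u_{q+1}$ exists and is at most
$z_i+r_m(z_i)$, so that the $i$-th term is at most
$\int_{y_i}^{z_i}dy/(u_{q+1}-y)$. Let $s_q$ be the total length of the intervals
associated with $q$, and let $w_q=u_{q+1}-u_q$. These intervals lie in $[0,u_q]$ and
the integrand is increasing. Hence they contribute at most
\[
\log\Big(1+\frac{s_q}{w_q}\Big)
\le\log\Big(1+\frac{2s_q}{m}\Big)+\log\Big(1+\frac{m}{2w_q}\Big)
\le\frac2m\Big(s_q+\nu[u_q,u_{q+1}]\Big),
\]
where we used \eqref{mass}. Summing over $q$ concludes the proof.
\end{proof}

\section{A trust-region method using function values}\label{val-s}

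We start with a basic trust-region method with a linear model \cite{CGT}. It is
written in terms of the predicted decrease $\delta_k$, the radius being
$\delta_k/\|g_k\|$.

\algo{TRV}{{\sf TRV}}{
\begin{description}
\item[Step 0: Initialization.] The point $x_0$ and $\epsilon,\delta_0>0$ are given. Set $k=0$.
\item[Step 1: Trial step.] Let $g_k=g(x_k)$. Terminate if $\|g_k\|\le\epsilon$.
  Otherwise set $s_k=-\delta_kg_k/\|g_k\|^2$.
\item[Step 2: Update.] If $f(x_k+s_k)\le f(x_k)-\frac12\delta_k$ (a \emph{success}), set
  $x_{k+1}=x_k+s_k$ and $\delta_{k+1}=2\delta_k$. Otherwise (a \emph{failure}), set
  $x_{k+1}=x_k$ and $\delta_{k+1}=\frac12\delta_k$. Increase $k$ and go to Step~1.
\end{description}}

\begin{theorem}\label{values}
Suppose that AS.1--AS.3 hold for some $R\in[1,\infty]$. Then {\sf TRV} terminates
after at most $170K+2|\log_2(\delta_0L/\epsilon^2)|$ iterations.
\end{theorem}

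\begin{proof}
Write $r=r_{3/8}$. If a failure occurs at depth $z$ with prediction $\delta$,
Lemma~\ref{energy}(i) shows that \eqref{ray} reaches $z+r(z)$ at a first time
$T\le\delta$. Applying it again on $[0,T]$ gives that
\begin{equation}\label{failure}
r(z)\le\tfrac32\delta.
\end{equation}
Consider now any initial sequence of iterations, with $S$ successes and $F$
failures. Suppose that a success with prediction $\delta$ moves from depth $y$ to
depth $z$ and is followed by $p\ge1$ consecutive failures. Then $z-y\ge\delta/2$, and the last of
these failures has prediction $2^{2-p}\delta$. Thus \eqref{failure} implies that
\[
\log\Big(1+\frac{z-y}{r(z)}\Big)\ge\log\Big(1+\frac{2^p}{12}\Big)\ge\frac p7.
\]
(The last inequality is checked directly for $p=1,2,3$ and extends to larger
integers by convexity.) By Lemma~\ref{packing}, at most $75K$ failures therefore
follow the first success. If $p\ge1$ failures precede it, \eqref{failure} and
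\eqref{rmin} give that $2^p\le8\delta_0e^{3K}$. Hence
$F\le80K+3+\max[0,\log_2\delta_0]$. Finally, a success requires $\delta_k\le2K$, so that
$\delta_02^{S-F}\le\max[\delta_0,4K]$. We conclude that
\[
S+F\le2F+\max[0,\log_2(4K/\delta_0)]\le170K+2|\log_2\delta_0|.\qedhere
\]
\end{proof}

It is proved in \cite{CDHS} that, in sufficiently high dimension, every
deterministic or randomized algorithm with access to $f$ and all its derivatives
needs $\Omega(L\Gamma/\epsilon^2)$ evaluations on some function with $L$-Lipschitz
gradient satisfying AS.2. Such functions belong to our class, and thus
\begin{equation}\label{Nval}
\Nv(K,R)=\Theta(K)\qquad\mbox{uniformly in }R\in[1,\infty].
\end{equation}
Averaging the smoothness assumption costs nothing in order when function values
are available.

\section{An OFFO method with a predetermined schedule}\label{upper-s}

An OFFO method cannot tell whether a step was too long, and one such step may undo
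the work of many shorter ones. We therefore order the steplengths so that progress
is made whatever the profile may be.

Let $q=\lceil\log_2(24K)\rceil$. Choose a real $b\ge2$ and an integer $h\ge1$ such that
\begin{equation}\label{bh}
b^h\ge R\qquad\mbox{or}\qquad h\ge2^{q+1},
\end{equation}
and let $B=\lceil2bh\rceil$. For $1\le j\le h$ and $0\le i\le q$, call the pair $(j,i)$
\emph{terminal} if $i=0$, $j=h$ or $j\ge2^{i+1}$. Define words on the alphabet
$\{1,\ldots,h\}$ by
\begin{equation}\label{words}
U(j,i)\eqdef\begin{cases}
\mbox{the letter $j$ repeated $2^iB$ times}&\mbox{if $(j,i)$ is terminal,}\\
U(j,i-1)\,U(j+1,i)\,U(j,i-1)&\mbox{otherwise.}
\end{cases}
\end{equation}

\algo{UTR}{{\sf UTR}}{
\begin{description}
\item[Step 0: Initialization.] The point $x_0$ and the constants $L,\Gamma,\epsilon,b,h$ are
  given. Let $j_0j_1j_2\cdots$ be the word $U(h,q)\,U(h-1,q)\cdots U(1,q)$. Set $k=0$.
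\item[Step 1: Termination.] Compute $g_k=g(x_k)$. Terminate if $\|g_k\|\le\epsilon$.
\item[Step 2: New iterate.] Take the \emph{step of scale} $j_k$, that is set
  \[
  x_{k+1}=x_k-\frac{\epsilon^2}{8Lb^{j_k}}\,\frac{g_k}{\|g_k\|^2}.
  \]
  Increase $k$ and go to Step~1.
\end{description}}

\noindent Two comments are in order.
\begin{enumerate}
\item This is the {\sf ASTR1} algorithm of \cite{GJT} with a zero Hessian
  approximation and scaling factors $w_{i,k}=8Lb^{j_k}\|g_k\|^2/\epsilon^2$.
\item The second line of \eqref{words} is the recursion defining universal trees
  \cite{JL,CDFJLP}, hence the name. The analysis must uncover a tree in the profile
  $\ell$, and show that superfluous steps do no harm.
\end{enumerate}

We say that a depth $a\ge0$ is \emph{$j$-safe} if
\[
\mu[a,y]\le b^j(y-a)\qquad\mbox{for all }y\ge a.
\]
The set of $j$-safe depths is closed, contains $[K,\infty)$ and grows with $j$. The
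intervals forming the complements of these sets are the nodes of our tree. The next
result is a form of Riesz's rising sun lemma \cite{Riesz}.

\begin{lemma}\label{sun}
Suppose that AS.3 and \eqref{scaled} hold. Let $y\ge0$ and let $\beta=\beta_j(y)$ be
the smallest $j$-safe depth in $[y,\infty)$. Then
\[
b^j(\beta-y)\le\mu[y,\beta]\le\frac{\nu[y,\beta]}{\max[1,j/2]}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(t)=\mu[0,t]-b^jt$. A depth $a$ is $j$-safe exactly when it maximizes $\Phi$
on $[a,\infty)$. Thus $\beta$ is the first maximizer of $\Phi$ on $[y,\infty)$, and
$\Phi(\beta)\ge\Phi(y)$ is the first inequality. The second then follows from
\eqref{mass} and $\log(1+b^j)\ge\max[1,j/2]$.
\end{proof}

The crucial property is that a depth which is safe, or nearly so, acts as a barrier
for steps starting \emph{anywhere} below it.

\begin{lemma}\label{barrier}
Suppose that AS.1--AS.3 and \eqref{scaled} hold, that $a\ge0$ and that
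$\mu[a,\beta_j(a)]\le\frac18$. Let $\delta=1/(8b^j)$. If $z(x)\ge a$ and $\|g(x)\|>1$,
the step of scale $j$ from $x$ ends at depth at least $a+\frac12\delta$.
\end{lemma}

\begin{proof}
Since $\beta_j(a)$ is $j$-safe, we have that $\mu[a,a+u\delta]\le(1+u)/8$ for all $u\ge0$.
Let $\zeta$ be given by \eqref{ray}. Consider $T\in(0,\delta]$ such that $\zeta\ge a$ on
$[0,T]$, and write $\max_{[0,T]}\zeta=a+u\delta$. If $u\le2$, Lemma~\ref{energy}(i) gives
that $\zeta(T)\ge a+T/2$. If $u>2$, Lemma~\ref{energy}(ii) gives that
\[
\zeta(T)\ge a+u\delta-\tfrac12\delta\sqrt{1+u}\ge a+\delta.
\]
In both cases $\zeta(T)\ge a+T/2$. Since $\zeta(0)\ge a$ and $\zeta'(0)=1$, the function
$\zeta$ exceeds $a$ for small positive times, and we have just shown that it cannot
return to $a$ in $(0,\delta]$. We may therefore take $T=\delta$.
\end{proof}

We measure the work needed to cross an interval at scale $j$ by
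\[
W_j(a,a')\eqdef8\Big[\Big(2-\frac jh\Big)\nu[a,a']+\frac{b^{j-1}}{h}(a'-a)\Big],
\]
which is a continuous and additive function of the interval.

\begin{lemma}\label{cross}
Suppose that AS.1--AS.3, \eqref{scaled} and \eqref{bh} hold. Let $0\le a\le a'$ be such that
$a'$ is $j$-safe and $W_j(a,a')\le2^i$. Suppose also that $a$ is $j$-safe or that
$(j,i)$ is terminal. Then, from any point of depth at least $a$, the steps of $U(j,i)$
either cause termination or lead to a point of depth at least $a'$.
\end{lemma}

\begin{proof}
Suppose first that $(j,i)$ is terminal. We claim that $\mu[y,\beta_j(y)]\le\frac18$ for
all $y\in[a,a']$. If $j=h$ and $b^h\ge R$, this holds because every depth is $h$-safe.
Otherwise \eqref{bh} ensures that $i=0$ or $j\ge2^{i+1}$. Since $\beta_j(y)\le a'$ and
$\nu[a,a']\le2^i/8$, the claim then follows from Lemma~\ref{sun}. By
Lemma~\ref{barrier}, the depth after $p$ steps is thus at least
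$\min[a',a+p/(16b^j)]$. This equals $a'$ for $p=2^iB$, because
$a'-a\le2^ih/(8b^{j-1})$.

For the other pairs we use induction on $i+h-j$. Choose $y\in[a,a']$ such that
$W_j(a,y)=W_j(y,a')$. Let $\alpha$ be the largest $j$-safe depth in $[a,y]$, and let
$\beta=\beta_j(y)\le a'$. Then
\[
W_j(a,\alpha)\le2^{i-1}\qquad\mbox{and}\qquad W_j(\beta,a')\le2^{i-1}.
\]
No depth in $(\alpha,\beta)$ is $j$-safe. If $\alpha<\beta$, applying Lemma~\ref{sun} at depths
decreasing to $\alpha$ gives that $b^j(\beta-\alpha)\le\nu[\alpha,\beta]$, and this is trivial if
$\alpha=\beta$. Hence
\[
W_{j+1}(\alpha,\beta)\le8\Big(2-\frac{j+1}h+\frac1h\Big)\nu[\alpha,\beta]\le W_j(\alpha,\beta)\le2^i.
\]
Since $\alpha$ and $\beta$ are also $(j+1)$-safe, the three factors in \eqref{words} lead
successively to depths at least $\alpha$, $\beta$ and $a'$.
\end{proof}

\begin{theorem}\label{upper}
Suppose that AS.1--AS.3 and \eqref{bh} hold. Then {\sf UTR} terminates at the latest
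when its word is exhausted, which takes at most
\begin{equation}\label{upper1}
144\,bhK\binom{q+h}{q+1}
\end{equation}
steps. For $b=2$ and $h=2^{q+1}$, a choice allowed for every $R\in[1,\infty]$, the number
of steps is at most
\begin{equation}\label{upper2}
(q+1)\,2^{q^2/4+4q+5}.
\end{equation}
\end{theorem}

\begin{proof}
Set $a_h=0$, $a_{j-1}=\beta_{j-1}(a_j)$ for $j=h,\ldots,2$, and $a_0=K$. For each $j\geq 1$,
$a_{j-1}$ is $j$-safe, and so is $a_j$ unless $j=h$. Moreover
$0\le b^{j-1}(a_{j-1}-a_j)\le K$, by Lemma~\ref{sun} if $j\ge2$ and trivially if $j=1$. Thus
$W_j(a_j,a_{j-1})\le24K\le2^q$. By Lemma~\ref{cross}, the algorithm either terminates
earlier or reaches depth $K$. A point of depth $K$ is a global minimizer, where $g=0$.

Let $2^iB\lambda(j,i)$ be the length of $U(j,i)$. Then $\lambda=1$ at terminal pairs and
$\lambda(j,i)=\lambda(j,i-1)+\lambda(j+1,i)$ elsewhere. Pascal's rule gives that
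$\lambda(j,i)\le\binom{i+h-j}{i}$, so that $\sum_j\lambda(j,q)\le\binom{q+h}{q+1}$. As
$2^q\le48K$ and $B\le3bh$, we obtain \eqref{upper1}.

The recurrence also shows that $\lambda(j,q)$ counts the paths which start at $(j,q)$,
decrement the second index or increment the first at each move, and stop at the first
terminal pair. A path with $r$ decrements is determined by the $r$ values of the first
index at which they occur. The last decrement leaves a non-terminal pair whose second
index is $q-r+1$, so all these values are less than $2^{q-r+2}$. Therefore
\[
\lambda(j,q)\le\sum_{r=0}^q2^{r(q-r+2)}\le(q+1)2^{(q+2)^2/4}.
\]
For $b=2$ and $h=2^{q+1}$, multiplying by $2^qBh=2^{3q+4}$ gives \eqref{upper2}.
\end{proof}

\noindent The proof has two further consequences.
\begin{enumerate}
\item Every step is covered by Lemma~\ref{barrier} with some $a\ge0$. All iterates thus
  satisfy $f(x_k)\le f(x_0)$, although $f$ is never computed.
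\item For $R=\infty$, AS.2 and AS.3 remain true when $L$ and $\Gamma$ are increased. If
  these constants are unknown, one may restart {\sf UTR} from $x_0$ with
  $L=\Gamma=1,2,4,\ldots$ For a fixed problem, the cost is still at most
  $\epsilon^{-(1+o(1))\log_2(1/\epsilon)}$.
\end{enumerate}

\section{Sharpness for all deterministic OFFO algorithms}\label{lower-s}

Could an algorithm which adapts its steps, stores past iterates or uses Hessians do
much better? To show that it cannot, we return the same gradient at every evaluation
point, as in \cite{CBS}. The difficulty is then to interpolate these answers by a
function which is sharply curved at very few \emph{levels}, however many
\emph{points} have been examined.

We first solve a discrete version of this problem. A \emph{slot} is an interval
$[t,t+1]$ with $t$ an integer. A \emph{walk} is a sequence of integers $(y_t)_{t\ge0}$ with
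$y_0=0$, which on each slot \emph{descends} ($y_{t+1}=y_t+1$), \emph{climbs}
($y_{t+1}=y_t-1$) or \emph{rests} ($y_{t+1}=y_t$). For real $u\ge1$, let $d_r(u)$ be the
number of $r$-tuples of positive integers with product at most $u$. Then
\begin{equation}\label{drec}
d_0(u)=1,\qquad d_{r+1}(u)=\sum_{1\le c\le u}d_r(u/c)\ge\frac u2.
\end{equation}

\begin{lemma}\label{walk}
Let $h,m\ge1$ and $b\ge2$ be integers. Suppose that $M$ slots in $[0,\infty)$ are
marked, where
\begin{equation}\label{Mbound}
M\le\min\Big[\frac{d_{h+1}(m)}4,\frac{mb}{32h^2}\Big].
\end{equation}
Then there exist a set of at most $3m$ integers, called \emph{mirrors}, and a walk in
$[0,mb^h]$ which descends on every marked slot and changes its increment only when it is
at a mirror.
\end{lemma}

\begin{proof}
\emph{The mirrors.} Let $c_0,\ldots,c_h$ be positive integers with product at most $m$, to
be chosen later. Set $m_{-1}=D_{-1}=1$ and, for $0\le j\le h$,
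\[
m_j=c_jm_{j-1},\qquad s_j=m_{j-1}b^j,\qquad D_j=(c_j-1)s_j+D_{j-1},\qquad\sigma_j=hb^j.
\]
By induction, $D_{j-1}\le s_j$ and $D_j\le m_jb^j$. We define nested intervals called
\emph{cells}. The only $h$-cell is $[0,D_h]$. For $j\ge0$, a $j$-cell $[a,a+D_j]$ contains
the $c_j$ cells
\[
[a+is_j,\,a+is_j+D_{j-1}]\qquad(0\le i<c_j)
\]
of generation $j-1$. The mirrors are the endpoints of the $m_h$ cells of generation $-1$
and, in each $j$-cell $[a,a+D_j]$ with $j\ge1$, the points $a+i\sigma_j\le a+D_j$ with
$i\ge1$. Each generation $j\ge1$ adds at most $(m_h/m_j)D_j/\sigma_j\le m/h$ mirrors, so
there are at most $3m$ in all. For $j\ge0$, the endpoints of a $j$-cell are mirrors, and
consecutive mirrors in it are at most $\sigma_j$ apart. Every integer in a $0$-cell is a
mirror.

\emph{The walk.} When the walk is at a mirror $y<D_h$ at time $t$, it applies the first
possible rule among the following.
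\begin{itemize}
\item[(a)] If $[t,t+1]$ is marked, it descends to the next larger mirror.
\item[(b)] If there is a next smaller mirror $y^-$ and no slot in $[t,t+y-y^-]$ is marked,
  it climbs to $y^-$.
\item[(c)] It rests for one slot.
\end{itemize}
It suffices to choose $c_0,\ldots,c_h$ so that the walk never reaches $D_h$.

\emph{Heavy components.} Let $E_j$ be the union of the slots whose index differs by less
than $\sigma_j$ from that of a marked slot. Let $G_j$ be the union of all nondegenerate
intervals $I$ with integer endpoints such that $|I\cap E_j|\ge\frac12|I|$. There are
finitely many such intervals, and a minimal subfamily with the same union covers each point
at most twice. Hence
\begin{equation}\label{Gsize}
|G_j|\le4|E_j|\le8hb^jM.
\end{equation}
The sets $G_0\subset\cdots\subset G_h$ do not depend on $c_0,\ldots,c_h$. We assign a
\emph{load} to each connected component of $G_j$, and call the component \emph{heavy} if
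its load is at least $c_j$. For $j=0$, the load is the number of marked slots in the
component. For $j\ge1$, it is the sum of $1+|I'|/s_j$ over the heavy components $I'$ of
$G_{j-1}$ which it contains.

A \emph{passage} of a cell $[a,a']$ is a time interval $[s,t]$ such that $y_s=a$, $y_t=a'$
and $a<y_u<a'$ at all integer times in between. We claim that, for $j\geq 0$,
\begin{equation}\label{claim}
\mbox{every passage of a $j$-cell lies in a heavy component of $G_j$.}
\end{equation}
During such a passage, a descending slot belongs to a move of type (a), which began on a
marked slot and lasts at most $\sigma_j$ slots. A rest occurs at a mirror interior to the
cell because rule (b) was blocked, so a marked slot begins less than $\sigma_j$ time units
later. Thus all slots of the passage other than climbs lie in $E_j$. Descents outnumber
climbs, and so the passage lies in a component $I$ of $G_j$.

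If $j=0$, the passage includes at least $D_0=c_0$ moves of type (a), and $I$ is heavy. If
$j\ge1$, consider, for each of the $c_j$ subcells, the first time after $s$ at which the walk
reaches its larger endpoint. This time ends a passage of the subcell, and by induction lies in a
heavy component $I'\subset I$ of $G_{j-1}$. These $c_j$ times are at least $s_j$ apart
because the walk has speed at most one. Each $I'$ thus contains at most $1+|I'|/s_j$ of
them, and $I$ is heavy. This proves \eqref{claim}.

\emph{The choice of $c_0,\ldots,c_h$.} We adapt the averaging argument of
\cite[Theorem~2.3]{CDFJLP}. Let $\theta_j=\frac14+\frac j{2h}$. We choose the $c_j$
successively so that $m_j\le m$ and the number $H_j$ of heavy components of $G_j$ satisfies
\begin{equation}\label{Hbound}
H_j\le\theta_j\,d_{h-j}(m/m_j).
\end{equation}
Suppose that $c_0,\ldots,c_{j-1}$ have been chosen. They determine the loads of the
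components of $G_j$. Setting $u=m/m_{j-1}\ge1$, we first verify that the sum of these loads is at
most $\theta_jd_{h-j+1}(u)$. For $j=0$, this follows from \eqref{Mbound}. For $j\ge1$,
\eqref{Hbound}, \eqref{Gsize}, \eqref{Mbound} and \eqref{drec} bound the sum by
\[
H_{j-1}+\frac{|G_{j-1}|}{s_j}
\le\theta_{j-1}d_{h-j+1}(u)+\frac{u}{4h}
\le\theta_jd_{h-j+1}(u).
\]
If $H(c)$ denotes the number of components with load at least $c$, we deduce that
\[
\sum_{1\le c\le u}H(c)\le\theta_jd_{h-j+1}(u)=\sum_{1\le c\le u}\theta_jd_{h-j}(u/c).
\]
Some integer $c\le u$ therefore satisfies $H(c)\le\theta_jd_{h-j}(u/c)$, and taking
$c_j=c$ gives \eqref{Hbound}.

In the end $H_h\le\frac34$, so that $G_h$ has no heavy component. By \eqref{claim} there is
no passage of $[0,D_h]$, and the walk never reaches $D_h$.
\end{proof}

\begin{theorem}\label{lower}
Let $h,m,N\ge1$ and $b\ge2$ be integers such that
\begin{equation}\label{lowcond}
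b^h\le R,\qquad96\,m\log(1+b^h)\le K,\qquad
N\le\min\Big[\frac{d_{h+1}(m)}8,\frac{mb}{64h^2}\Big].
\end{equation}
For every $n\ge1$ and every deterministic OFFO algorithm, there exists a function $f$
satisfying AS.1--AS.3 such that $\|g\|=2\epsilon$ at the first $N$ evaluation points. This
function is infinitely differentiable, depends on one variable only and has a globally
Lipschitz gradient.
\end{theorem}

\begin{proof}
Let $e$ be the first coordinate vector and let $\eta=8b^{-h}$. Run the algorithm for at most
$N$ evaluations on the linear function $-2e^Tx$. For each evaluation point $x$, mark the two
slots adjacent to an integer nearest to $e^Tx/\eta$, omitting those not contained in
$[0,\infty)$. At most $2N$ slots are marked, so Lemma~\ref{walk} applies. Let $y(t)$ be the
piecewise linear interpolant of the resulting walk, extended by $y(t)=t$ for $t\le0$. Choose
an even $C^\infty$ probability density $\varphi\le2$ with compact support in
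$(-\frac12,\frac12)$, and define
\[
Y=y*\varphi,\qquad f(x)=-2\eta\,Y(e^Tx/\eta).
\]
For each evaluation point $x$, the function $y$ has slope one within distance $\frac12$ of
$e^Tx/\eta$. Near $x$, $f$ therefore differs from the linear function by a constant. The
algorithm receives the same answers on both functions and generates the same points, at which
$\|g\|=2$.

It remains to check AS.2 and AS.3. The origin is an evaluation point, so $Y(0)=0$ and
$z(x)=2\eta Y(e^Tx/\eta)\le2\eta mb^h=16m\le K$. The jumps of $y'$ occur at integers and have
size at most two. Thus $|Y''|\le4$ and $\|\nabla^2f\|\le8/\eta=b^h$. Moreover $Y''(t)=0$ unless
$t$ is within $\frac12$ of a jump of $y'$, in which case $Y(t)$ is within one of a mirror. We may
therefore take $\ell=b^h$ at the depths $z$ for which $z/(2\eta)$ is within one of a mirror,
and $\ell=0$ elsewhere. These depths have measure at most $12m\eta=96mb^{-h}$, and hence
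$\int\ell\log(1+\ell)\le96m\log(1+b^h)\le K$.
\end{proof}

Combining the two bounds gives our main result, to be compared with \eqref{Nval}.

\begin{theorem}\label{main}
The deterministic OFFO complexity of the class defined by AS.1--AS.3 behaves as follows
when $K\to\infty$.
\begin{itemize}
\item[(i)] Uniformly for $2^{\sqrt K}\le R\le\infty$,
  \[
  \No(K,R)=K^{(\frac14+o(1))\log_2K}.
  \]
\item[(ii)] For any choice of $R=R(K)$, $\No(K,R)=K^{\calO(1)}$ if and only if
  $\log R=\calO(\log^2K)$.
\item[(iii)] For fixed $a>0$, and with constants depending on $a$,
  \[
  \No(K,K^a)=K\exp\Big(\Theta\big(\sqrt{\log K\log\log K}\big)\Big).
  \]
\end{itemize}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{dlow}
d_{h+1}(2^p)\ge2^{p-r}\binom hr\binom pr\qquad(1\le r\le\min[h,p]).
\end{equation}
Select $r$ of the first $h$ positions, and positive integers $e_1,\ldots,e_r$ with sum at most
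$p$. There are $\binom hr\binom pr$ ways to do so. Fill the selected positions with integers
from the intervals $(2^{e_i-1},2^{e_i}]$, the last position with a positive integer at most
$2^{p-\sum e_i}$, and the others with ones. Each selection produces $2^{p-r}$ tuples, and all
the tuples are distinct. This proves \eqref{dlow}. Let now $\kappa=\log_2K$ be large.

(i) The upper bound follows from \eqref{upper2}. For the lower bound, take
\[
p=\lfloor\kappa/2\rfloor,\qquad m=2^p,\qquad b=2^{2p^2},\qquad h=\lfloor2^p/(192p^2)\rfloor.
\]
Then $\log(1+b^h)\le\log_2b^h\le2^p/96\le\sqrt K$, which ensures the first two conditions in
\eqref{lowcond}. By \eqref{dlow} with $r=p$, we have that
$d_{h+1}(m)\ge(h/p)^p=2^{p^2-\calO(p\log p)}$, while $mb/(64h^2)\ge2^{p^2}$. Hence
$\log_2\No\ge\frac14\kappa^2-\calO(\kappa\log\kappa)$.

(ii) If $\log R=\calO(\kappa^2)$, take $b=K$ and $h=\max[1,\lceil\log R/\log K\rceil]=\calO(\kappa)$
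in \eqref{upper1}. The binomial coefficient is at most $2^{q+h}=K^{\calO(1)}$. Otherwise, for
each fixed integer $A\ge2$, there are arbitrarily large $K$ with $\log_2R\ge A^2\kappa^2$. For
these, take $p=\lfloor\kappa/2\rfloor$, $m=2^p$, $h=Ap$ and $b=2^{Ap}$. The first two conditions
in \eqref{lowcond} hold for large $K$, and so do $d_{h+1}(m)\ge A^p$ and $mb/(64h^2)\ge A^p$.
Thus $\No\ge K^{\frac12\log_2A}/(8A)$, and $A$ is arbitrary.

(iii) Take $h=\lceil\sqrt{\kappa/\log\kappa}\,\rceil$, so that $\log R^{1/h}$ and $h\log\kappa$ are
both $\Theta(\sqrt{\kappa\log\kappa})$. The upper bound follows from \eqref{upper1} with
$b=R^{1/h}$ and $\binom{q+h}{q+1}\le(q+h)^h$. For the lower bound, take
$b=\lfloor R^{1/h}\rfloor$ and let $m=2^p$ be the largest power of two such that
$96m\log(1+R)\le K$. Then $p=\kappa-\calO(\log\kappa)$, and \eqref{dlow} with $r=h$ gives that
$d_{h+1}(m)\ge m(p/(2h))^h$. Both terms of the minimum in \eqref{lowcond} are therefore at least
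$K\exp(\Omega(\sqrt{\kappa\log\kappa}))$.
\end{proof}

\noindent We add some remarks on the scope of this theorem.
\begin{enumerate}
\item The lower bounds cover Adagrad, all deterministic {\sf ASTR1} variants (even with exact
  Hessians), and all methods which estimate function differences by deterministic quadrature of
  the gradient.
\item There is no conflict with the theorems of \cite{GJT}. For fixed finite $R$,
  \eqref{upper1} with $h=1$ gives the usual $\calO(RK)$ bound. Our hard functions depend on the
  algorithm and on $\epsilon$, and their global Lipschitz constant grows as $\epsilon$
  decreases. Part (ii) says exactly how fast it must grow for the cost to be superpolynomial.
  The {\sf TRV} method is unaffected by this growth.
\item The hard profiles oscillate. We make no similar claim for the monotone profiles of
  \cite{CCST,FMVS}.
\end{enumerate}

\section{A randomized variation}\label{random-s}

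The functions of Section~\ref{lower-s} hide their increases between evaluation points. This
suggests examining the gradient at random points of a step, a device familiar in nonsmooth
optimization \cite{ZLJSJ,CMO} and used for line integration in \cite{ZSS}. Here a hidden
increase may have a slope of order $\sqrt K$ relative to the predicted decrease, and testing each
step at this resolution would be expensive. We instead search for steeper increases less often,
on longer groups of steps.

We use the scaling \eqref{scaled}. A \emph{path} is a finite concatenation of segments
$t\mapsto x-tg(x)/\|g(x)\|^2$, each starting at a point $x$ with $\|g(x)\|>1$. We denote by
$\zeta(t)$ the depth at time $t$ along the path and by $\zeta'(t)$ its left derivative, which is
available from one gradient evaluation. Given $\rho\in(0,1)$, let now
\[
q=\lceil\log_2(650K)\rceil,\qquad\tau=\tfrac14\max\big[R^{-1},e^{-3K}\big],\qquad
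\Lambda=\log(2^{q+1}K/\tau),
\]
\[
v_i=\Big(\frac32\Big)^i,\qquad m_i=\frac{v_i^2}2,\qquad p_i=\frac1{80}\Big(\frac35\Big)^i,\qquad
S_i=\Big\lceil\frac{\Lambda}{p_i}\log\frac{2^{q+1}}{\rho}\Big\rceil.
\]
A time $t>0$ is \emph{$0$-bad} if $\zeta'(t)<\frac12$. For $i\ge1$, it is \emph{$i$-bad} if
$\zeta'(t)<-v_{i-1}$.

\algo{RP}{{\sf PATH}$(i,x)$}{
\begin{description}
\item[Step 1: Build a path.] If $i=0$, compute $g(x)$ and terminate the whole computation if
  $\|g(x)\|\le1$; otherwise let $\gamma$ be the segment of duration $2K$ from $x$. If $i\ge1$,
  let $\gamma_1=\,${\sf PATH}$(i-1,x)$ and $\gamma_2=\,${\sf PATH}$(i-1,x')$, where $x'$ is the
  endpoint of $\gamma_1$, and let $\gamma$ be their concatenation.
\item[Step 2: Sample.] Draw $S_i$ independent times with density $1/(\Lambda t)$ on
  $[\tau,2^{q+1}K]$. Compute $\zeta'$ at those lying in the domain of $\gamma$.
\item[Step 3: Cut.] If some of these times are $i$-bad, truncate $\gamma$ at the earliest one.
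  Return $\gamma$.
\end{description}}

We say that a call of level $i$ is \emph{reliable} if, for every $t\ge\tau$ in the domain of the
returned path, the $i$-bad times in $[\tau,t]$ have measure at most $p_it$.

\begin{lemma}\label{control}
Suppose that AS.1--AS.3 and \eqref{scaled} hold and that all calls are reliable. Consider a path
returned at level $i$ from depth $z\ge0$, and a time $t$ in its domain such that
$\mu[z,\max_{[0,t]}\zeta]\le m_i$. Then $\zeta'\ge-v_i$ on $(0,t]$ and
\[
\zeta(t)-z\ge\tfrac12\Big(\max_{[0,t]}\zeta-z\Big).
\]
\end{lemma}

\begin{proof}
The first segment of a returned path lasts at least $\tau$. If it starts at nonnegative depth,
\eqref{rmin} and Lemma~\ref{energy}(i) show that no time in $(0,\tau]$ is bad. We deduce that,
if $\zeta\ge0$ on $[0,u]$ and $j\le i$, the $j$-bad times in $[0,u]$ have measure at most
$p_ju$. For $j=i$ this is reliability. For $j<i$ it follows by induction on $i$, adding the
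bounds for $\gamma_1$ and $\gamma_2$.

Let now $u\in(0,t]$ be such that $\zeta\ge z$ on $[0,u]$. Lemma~\ref{energy}(ii), applied to each
segment, gives that $\zeta'\ge-\sqrt{2m_i}=-v_i$ on $(0,u]$. Any time at which $\zeta'<0$ is then
$j$-bad for the smallest $j\ge0$ with $\zeta'\ge-v_j$, and $j\le i$. The integral over $[0,u]$ of the
negative part of $\zeta'$ is thus at most $\sum_jv_jp_ju\le u/8$. The integral $P$ of its positive
part is at least $\frac12(1-p_0)u\ge u/4$. Hence $\zeta(u)-z\ge P/2>0$. It follows that $\zeta$
cannot return to $z$ in $(0,t]$, and we may take $u=t$. It remains to note that
$P\ge\max_{[0,t]}\zeta-z$.
\end{proof}

\begin{theorem}\label{random}
Suppose that AS.1--AS.3 hold and apply {\sf PATH}$(q,x_0)$ to the problem scaled as in
\eqref{scaled}. With probability at least $1-\rho$, it terminates at a point where the original
gradient has norm at most $\epsilon$. It uses no function values and always at most
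\[
\calO\Big(K\min\big[K,\log(2KR)\big]\log(2K/\rho)\Big)
\]
gradient evaluations.
\end{theorem}

\begin{proof}
There are at most $2^{q-i}$ calls of level $i$, and so at most $2^q+\sum_i2^{q-i}S_i$ evaluations.
The stated bound follows because $\sum_i(5/6)^i$ converges and
$\Lambda=\calO(\min[K,\log(2KR)])$.

Consider a call of level $i$ and condition on the path $\gamma$ built in Step~1, whose duration is
at most $2^{q+1}K$. Let $E$ be its set of $i$-bad times in $[\tau,\infty)$. If
$|E\cap[0,t]|>p_it$ for some $t$, let $t_*\ge\tau$ be the infimum of such times. Then
$|E\cap[0,t_*]|=p_it_*$, so each sample falls in this set with probability at least
$p_i/\Lambda$. One such sample makes the call reliable. The call is thus unreliable with
probability at most $e^{-S_ip_i/\Lambda}\le2^{-q-1}\rho$, and all calls are reliable with
probability at least $1-\rho$. We suppose that they are and, for contradiction, that termination
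does not occur.

Call $[y,y']\subset[0,K]$ a \emph{$j$-stride} ($j\ge0$) if $\mu[y,2y'-y]\ge m_{j-1}$, and give it
the weight $2^j$. Consider a path returned at level $i$, going from depth $z\ge0$ to depth $z'$, and
let $M=\mu[z,\max\zeta]$. We claim that, if $M<m_i$, then $[z,z']$ contains non-overlapping strides
of total weight at least $2^i$.

If $M\ge m_{i-1}$, Lemma~\ref{control} shows that $[z,z']$ is itself an $i$-stride. This case always
occurs for $i=0$. Indeed, $M<m_{-1}=\frac29$ would imply that $\zeta'\ge\frac12$ on the whole
returned path, by Lemma~\ref{energy}(i). The path would then not have been cut, and would end at depth
at least $K$ with a positive slope, contradicting AS.2.

Suppose next that $i\ge1$ and $M<m_{i-1}$. Lemma~\ref{control} at level $i-1$ shows that the retained
part of $\gamma_1$ has no $i$-bad time. So $\gamma_1$ is retained entirely, and ends at a depth at
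least $z$. The same argument then applies to $\gamma_2$. The claim at level $i-1$ holds for both paths
and provides the weight $2^{i-1}+2^{i-1}$, which completes the induction.

Since $m_q>2K$, \eqref{mass} and the claim yield non-overlapping strides in $[0,K]$ of total weight
at least $2^q\ge650K$. We finally count the $j$-strides among them, writing $m=m_{j-1}$. At most
$4K/m$ of them satisfy $\mu[y,y']\ge m/2$. The others satisfy $r_{m/2}(y')\le y'-y$, and there are at
most $8K/(m\log2)\le12K/m$ of these by Lemma~\ref{packing}. The total weight is therefore at most
\[
\sum_{j\ge0}2^j\,\frac{16K}{m_{j-1}}=72K\sum_{j\ge0}\Big(\frac89\Big)^j=648K,
\]
which is the desired contradiction.
\end{proof}

For $\log R=\log^3K$, for instance, $\calO(K)$ evaluations suffice with function values and
$\calO(K\log^4K)$ gradients suffice with randomization, while no deterministic OFFO algorithm has
polynomial complexity.

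\section{Conclusions}

We have shown that the equivalence in order between methods with and without function values depends
on the uniformity of the smoothness assumption. When the Lipschitz constant is only bounded in the
$L\log L$ mean over the levels, the dimension-free complexity with function values remains
$\Theta(\epsilon^{-2})$, whereas that of deterministic OFFO methods becomes
$\epsilon^{-(1+o(1))\log_2(1/\epsilon)}$. We have also found the ratio between worst and mean
smoothness beyond which polynomial complexity is lost, and shown that randomization restores it.

Some questions remain open. For $R=\infty$, our results only place the randomized OFFO complexity
between the orders $K$ and $K^2\log K$. All our methods use exact gradients, and it would be
interesting to know whether {\sf PATH} can be made robust to noise. Finally, {\sf UTR} and {\sf PATH}
were designed to settle worst-case complexity and have not been tested numerically.

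\end{document}
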